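# Regularization schemes of any order: the optimal rate on every convex set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $m$-th regularization scheme of Baes minimizes a convex function with a Lipschitz continuous $m$-th differential over a convex set, with an error of $\mathcal O(N^{-(m+1)})$ after $N$ iterations. The exponent has since been raised to $(3m+1)/2$, which is optimal on Euclidean balls, and to $2m+1$ on $\ell_1$-balls.

We determine the optimal exponent for every compact convex set and every order. It equals $m+(m+1)a$, where $a\ge 1/2$ is the decay exponent of the sequential shattering numbers of the set. The upper and lower bounds are independent of the dimension. For instance, on bounded monotone sequences the optimal rates of gradient and second-order methods are $N^{-4}$ and $N^{-13/2}$, up to logarithms.

## 1 Introduction

In 2009, Baes [Bae09, Theorem 4.2] used estimate sequences to accelerate regularized Taylor steps of any order $m$. When the $m$-th differential of the objective is Lipschitz continuous for a Euclidean norm, his scheme has the rate $N^{-(m+1)}$ on every closed convex set. Building on [MS13], several groups reached the rate $N^{-(3m+1)/2}$, first up to a logarithm [GDG+19] and then without it [KG22, CHJ+22]. This rate is optimal when the minimizer is only known to lie in a Euclidean ball of large dimension [ASS19].

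Recent work shows that smaller sets allow better exponents. Martínez-Rubio, Bullins, Guzmán, and Molina [MBGM26] treat gradient methods on $\ell_p$-balls. Loginov et al. [LGD+26] prove that the optimal exponent on the $\ell_1$-ball is $2m+1$. For general sets, Bullins et al. [BGMM26] bound the error of *nonsmooth* minimization from above by means of the sequential fat-shattering dimension. Their bound never decreases faster than $1/N$. The lower bound they compare it with involves the ordinary fat-shattering dimension, which can be smaller.

The aim of this paper is to find the optimal exponent for an arbitrary convex set. Let $X$ be a compact convex set known to contain a minimizer, and let $s_k$ be the largest margin at which affine functions sequentially shatter $X$ to depth $k$. Theorem 6.1 states that, up to logarithmic factors,

$$
s_k=\mathcal O(k^{-a})\quad\Longleftrightarrow\quad\text{some method of order } m \text{ has error } \mathcal O\big(N^{-m-(m+1)a}\big).
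$$

No symmetry is required, and the constants do not depend on the dimension. Every set has $a\ge1/2$. The exponents for Euclidean balls and $\ell_1$-balls correspond to $a=1/2$ and $a=1$, and every value $a>1/2$ occurs.

The proof has three parts. First, Lemma 3.1 shows that a regularized Taylor step either decreases the objective or yields a deep cut at an arbitrarily prescribed point. The resulting scheme is an accelerated level method, as in [Lan15, LGD+26], but its centers may move arbitrarily far. Thus any cutting rule can be accelerated. Second, we construct cutting rules. For $a\le1$ we adapt the argument of [BGMM26]. For $a>1$ we combine centers of gravity with a decomposition of Milman and Pisier [MP87]. Third, Lemma 5.2 turns a sequentially shattered tree into a resisting oracle. Ordinary shattering would give a wrong exponent here, as Proposition 6.2 shows.

Our results concern the number of oracle calls of deterministic methods. We make no claim on the arithmetic cost of an iteration.

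Section 2 introduces the two geometric quantities we need. Section 3 presents the scheme, and Section 4 the cutting rules. The lower bound is proved in Section 5. Section 6 contains the main theorem and some examples. Technical tools are collected in the Appendix.

## 2 Cutting numbers and shattering numbers

We use the standard Euclidean norm of $\mathbb R^n$. The matrix induced norms of [Bae09] reduce to it by a change of variables. Let $Q\subseteq\mathbb R^n$ be closed and convex, and let $X\subseteq Q$ be compact and convex, with diameter $2R>0$. Typically $X=Q$, or $X$ is the intersection of $Q$ with a ball.

Fix an integer $m\ge1$ and a number $M>0$. We consider the functions $f$ that are $m$ times differentiable around $Q$, are convex on $Q$, satisfy

$$\|f^{(m)}(x)-f^{(m)}(y)\|\le M\|x-y\|\quad\text{for all }x,y\in Q,$$

and attain their minimum $f^*$ over $Q$ at a point of $X$. An oracle call at $z$ returns $f(z),\dots,f^{(m)}(z)$. A method knows $Q$, $X$, and $M$. We denote by $E_m(N)$ the infimum, over deterministic methods that make at most $N-1$ calls and return a point $x\in Q$, of the worst-case error $f(x)-f^*$. Throughout, $L(k):=\log_2(2k)$.

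A *$\delta$-cut at $z$* is a half-space $\{x:\langle u,x-z\rangle\le-\delta\}$ with $\|u\|=1$. A set $K\subseteq X$ *resists $0$ cuts* if it is nonempty. It *resists $j+1$ cuts* if for every $z\in X$ there is a $\delta$-cut $H$ at $z$ such that $K\cap H$ resists $j$ cuts. Let $T(\delta)$ be the smallest $j$ such that $X$ does not resist $j$ cuts.

Equivalently, a *cutting rule* proposes points of $X$ one at a time and receives a $\delta$-cut at each of them, and $T(\delta)$ is the number of cuts after which the best rule is sure to have emptied $X$. The function $T$ is nonincreasing. The *cutting numbers* of $X$ are

$$c_k:=\inf\{\delta>0:T(\delta)\le k\}.$$

A *$\delta$-tree of depth $d$* in a set $K$ consists of affine functions $g_\sigma$ with gradients of norm at most $1$, indexed by the sign sequences $\sigma$ of length less than $d$, and of points $x_\varepsilon\in K$, indexed by the leaves $\varepsilon\in\{\pm1\}^d$, such that

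$$\varepsilon_t\,g_{\varepsilon_1\dots\varepsilon_{t-1}}(x_\varepsilon)\ge\delta\quad\text{for all }\varepsilon\text{ and all }1\le t\le d.$$

Let $d(K,\delta)$ be the largest possible depth, with $d(\emptyset,\delta):=-1$. This is the sequential fat-shattering dimension of [RST15], up to the normalization of the margin. The *shattering numbers* of $X$ are

$$s_k:=\sup\{\delta>0:d(X,\delta)\ge k\}.$$

They are nonincreasing, and $s_1=R$.

**Proposition 2.1** *For every $k\ge1$, we have $s_k\le c_k\le 2R/\sqrt k$.*

**Proof**
Given a $\delta$-tree of depth $k$, we can answer a rule by walking down the tree. If the current node carries $g$ and the rule proposes $z$, move to a child $\varepsilon$ with $\varepsilon g(z)\le0$. All the leaves below it lie in the $\delta$-cut at $z$ with normal $-\varepsilon g'/\|g'\|$. Hence $T(\delta)>k$.

For the second inequality, let $z_{t+1}$ be the projection on $X$ of $z_t-\delta u_t$, where $u_t$ is the normal of the cut received at $z_t$. Every surviving point $x$ satisfies $\|z_{t+1}-x\|^2\le\|z_t-x\|^2-\delta^2$. So no point survives $k$ cuts if $k\delta^2>4R^2$. ■

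## 3 Regularization of order $m$ driven by a cutting rule

For $z\in Q$, let $p_z$ be the Taylor polynomial of $f$ of degree $m$ at $z$. For $x\in Q$, we have

$$|f(x)-p_z(x)|\le\frac{M\|x-z\|^{m+1}}{(m+1)!},\qquad\|f'(x)-p_z'(x)\|\le\frac{M\|x-z\|^m}{m!}.\tag{1}$$

Let $y(z)$ be a minimizer over $Q$ of

$$\Omega_z(x):=p_z(x)+\frac{2M}{(m+1)!}\|x-z\|^{m+1},$$

and set $g(z):=f'(y(z))-\Omega_z'(y(z))$. Computing $y(z)$, $f(y(z))$, and $g(z)$ takes two oracle calls.

**Lemma 3.1** *Let $x,v\in Q$, $\alpha\in(0,1]$, and $\delta>0$. Put $z:=(1-\alpha)x+\alpha v$, $y:=y(z)$, and $g:=g(z)$. For every $\bar x\in Q$,*

$$f(y)\le(1-\alpha)f(x)+\alpha\left[f(\bar x)+\frac{M\alpha^m(3\delta)^{m+1}}{(m+1)!}-\delta\|g\|-\langle g,\bar x-v\rangle\right].\tag{2}$$

**Proof**
The optimality condition for $y$ reads $\langle\Omega_z'(y),x'-y\rangle\ge0$ for all $x'\in Q$. By convexity of $f$, it follows that $f(x')\ge f(y)+\langle g,x'-y\rangle$ on $Q$. Applying this at $x$ and at $\bar x$, we get

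$$(1-\alpha)f(x)+\alpha f(\bar x)\ge f(y)+\langle g,z-y\rangle+\alpha\langle g,\bar x-v\rangle.$$

Let $r:=\|y-z\|$ and $H:=M/m!$. By (1), $\|g+2Hr^{m-1}(y-z)\|\le Hr^m$. Therefore $\langle g,z-y\rangle\ge Hr^{m+1}$ and $\|g\|\le3Hr^m$. Minimizing over $r\ge0$, we obtain

$$\langle g,z-y\rangle-\alpha\delta\|g\|\ge Hr^m(r-3\alpha\delta)\ge-\frac{M(3\alpha\delta)^{m+1}}{(m+1)!}.$$

The two displays give (2). ■

The point $v$ is arbitrary in this lemma, so we can leave its choice to a cutting rule.

**Algorithm 3.1**
**Assumptions:** *$f$, $Q$, and $X$ are as in Section 2, and $\epsilon>0$.*

Choose $z\in X$. Set $x:=y(z)$, $\Delta:=3M(2R)^{m+1}/(m+1)!$, and $\ell:=f(x)-\Delta$.

**While** $\Delta>\epsilon$, perform the following phase.

1. Find the smallest integer $k\ge1$ such that $T(\delta)\le k$ for $\delta:=\frac16(k^m\Delta/M)^{1/(m+1)}$. Set $\alpha:=1/k$, and start an optimal rule for $\delta$-cuts on $X$.
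2. Repeat the following until $k$ descents have occurred or the cuts of this phase have emptied $X$.
   - Let $v$ be the point proposed by the rule. Set $z:=(1-\alpha)x+\alpha v$, $y:=y(z)$, and $g:=g(z)$.
   - If $f(y)\le(1-\alpha)f(x)+\alpha(\ell+\Delta/2)$, set $x:=y$. This is a *descent*.
   - Otherwise, give the rule the $\delta$-cut at $v$ with normal $g/\|g\|$, or with any normal if $g=0$.
3. If $X$ has been emptied, set $\ell:=\ell+\Delta/4$. In both cases, set $\Delta:=3\Delta/4$.

**End.** Return $x$. ■

**Theorem 3.1** *Algorithm 3.1 returns a point with $f(x)-f^*\le\epsilon$. If $c_k\le Sk^{-a}L(k)^\beta$ for all $k\ge1$, where $a>0$ and $\beta\ge0$, then*

$$E_m(N)\le\frac{CM}{N^m}\Big(SN^{-a}L(N)^\beta\Big)^{m+1}\quad\text{for all }N\ge2,$$

*where $C$ depends only on $m$, $a$, and $\beta$.*

**Proof**
We check that $\ell\le f^*\le f(x)\le\ell+\Delta$ holds between phases. Initially, (1) gives $f(x)\le\Omega_z(x)\le\Omega_z(x^*)\le f^*+\Delta$ for a minimizer $x^*\in X$.

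During a phase, descents preserve $f(x)\le\ell+\Delta$. After $k$ of them,

$$f(x)-\ell-\Delta/2\le(1-1/k)^k\Delta/2\le\Delta/4,$$

as required. Consider now a step that is not a descent. Our choice of $\delta$ makes the fraction in (2) at most $\Delta/4$. Hence every $\bar x\in X$ with $f(\bar x)\le\ell+\Delta/4$ satisfies $\langle g,\bar x-v\rangle<-\delta\|g\|$ and survives the cut. If $g=0$, there is no such point. So if $X$ is emptied, then $f^*>\ell+\Delta/4$, and the invariant is preserved again.

To count the calls, put $r:=m+(m+1)a$ and

$$e(j):=Mj^{-m}\big(7Sj^{-a}L(j)^\beta\big)^{m+1}.$$

If $\Delta\ge e(j)$, the value of $\delta$ associated with $j$ in Step 1 exceeds $c_j$. The phase then has $k\le j$ and uses at most $4j$ calls.

Run the algorithm with $\epsilon:=e(j)$, and number the phases backwards by $i=0,1,\dots$. Phase $i$ has

$$\Delta\ge(4/3)^ie(j)\ge e\big(\lceil(3/4)^{i/r}j\rceil\big),$$

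so it uses at most $4+4(3/4)^{i/r}j$ calls. Since $S\ge c_1\ge R$, the initial $\Delta$ is at most $j^re(j)$, and there are $\mathcal O(L(j))$ phases. The total is therefore at most $C_1j-1$ calls, where $C_1$ depends only on $r$.

For $N\ge C_1$, take $j:=\lfloor N/C_1\rfloor$. For $2\le N<C_1$, return the initial point $y(z)$, which needs one call. ■

With Proposition 2.1, this already gives the known rate $\mathcal O(MR^{m+1}N^{-(3m+1)/2})$ on every set. Better rates come from better bounds on $c_k$.

## 4 Cutting rules for general convex sets

### 4.1 When the shattering numbers decrease slowly

The next proposition is the counterpart for cutting numbers of the max-regret bound of [BGMM26]. Like theirs, its proof starts from a minimax argument. The experts we use are those of [BPS09].

**Proposition 4.1** *For every $k\ge1$,*

$$c_k\le\frac{2\log_2(2k+1)}{k}\sum_{j=1}^ks_j.$$

**Proof**
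Fix $0<\delta'<\delta<c_k$, so that $X$ resists $k$ cuts of depth $\delta$. Suppose that $K$ resists $j+1$ cuts. For every $z\in X$ there is an affine function $h$ with a unit gradient such that $h(z)=\delta$ and $K\cap\{h\le0\}$ resists $j$ cuts. By compactness, finitely many of these functions have a maximum larger than $\delta'$ on all of $X$. By the minimax theorem, some probability distribution on them satisfies $\mathbb E\,h(x)\ge\delta'$ for every $x\in X$.

Start from $K_0:=X$. In round $t=1,\dots,k$, let $\pi_t$ be such a distribution for $K_{t-1}$ and $j=k-t$. Draw $h_t^+$ and $h_t^-$ independently from $\pi_t$. Then toss a fair coin to name one of them $h_t$ and the other $\tilde h_t$, and set $K_t:=K_{t-1}\cap\{h_t\le0\}$. Choose $x^\circ\in K_k$ as a function of $h_1,\dots,h_k$. Conditionally on these functions, $\tilde h_t$ has the law $\pi_t$. Thus

$$\mathbb E\sum_{t=1}^k\tilde h_t(x^\circ)\ge k\delta'.\tag{3}$$

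Fix $D>0$. Let $d:=d(X,D)$, and let $N_D$ be the number of rounds with $\tilde h_t(x^\circ)\ge2D$. We claim that

$$\mathbb E\,2^{N_D}\le(2k+1)^d.\tag{4}$$

With every $I\subseteq\{1,\dots,2k\}$ of size at most $d$, we associate an expert. It reads $h_1^+,h_1^-,h_2^+,\dots$ and maintains a set $A$, initially $X$. On reading $h$, it forms $A_{\rm low}:=A\cap\{h\le0\}$ and $A_{\rm high}:=A\cap\{h\ge2D\}$. The *default* label is the one whose set has the larger value of $d(\cdot,D)$, with ties resolved as low. At positions outside $I$, the expert outputs the default label and keeps $A$. At positions in $I$, it outputs the other label and replaces $A$ by the corresponding set.

If $A$ is nonempty, such a replacement strictly decreases $d(A,D)$. Otherwise $h-D$ would be the root of a deeper tree in $A$. Now let $I$ consist, recursively, of the positions where $x^\circ$ lies in the non-default set. Then $x^\circ$ stays in $A$, so $|I|\le d$. This expert labels every $h_t$ low, and it uses the label high in at least $N_D$ rounds.

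For a fixed $I$, the labels of round $t$ are determined before its coin is tossed. Hence

$$2^{\#\{\text{rounds up to }t\text{ with a high label}\}}\cdot\mathbf 1\{h_1,\dots,h_t\text{ are labeled low}\}$$

is a supermartingale starting at $1$. Summing over the at most $(2k+1)^d$ experts proves (4).

By Jensen's inequality and $N_D\le k$, we have $\mathbb EN_D\le\log_2(2k+1)\min\{k,d(X,D)\}$. With (3), this gives

$$k\delta'\le2\int_0^\infty\mathbb EN_D\,dD\le2\log_2(2k+1)\sum_{j=1}^ks_j.$$

Let $\delta'$ tend to $c_k$. ■

### 4.2 When the shattering numbers decrease quickly

The above bound is never smaller than $R/k$. To go further, we isolate a subspace outside of which $X$ is thin. We write $G$ for a standard Gaussian vector, $w(K):=\mathbb E\max_{x\in K}\langle G,x\rangle$ for the Gaussian width of $K$, and $P_F$ for the orthogonal projection on a subspace $F$. In this subsection, $C$ denotes absolute constants. Facts (F1)–(F5) are stated in the Appendix.

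**Lemma 4.2** *For every subspace $F$ of dimension $j\ge1$, we have $\operatorname{vol}_j(P_FX)^{1/j}\le67s_j$.*

**Proof**
Let $\nu>0$ be the left-hand side, and let $K\subseteq P_FX$ be a convex body of volume at least $(\nu/4)^j$. Gaussians maximize entropy for a given covariance. So the uniform law on $K$ has a standard deviation $\sigma\ge\nu/(4\sqrt{2\pi e})$ in some unit direction $u$.

Let $\mu$ be the median of $\langle u,\cdot\rangle$ on $K$. By (F1), each of the sets $\{x\in K:\pm(\langle u,x\rangle-\mu)\ge\sigma/4\}$ has at least a quarter of the volume of $K$. Starting from $P_FX$, we can repeat this splitting to depth $j$. Since $\sigma/4\ge\nu/67$, we obtain a $(\nu/67)$-tree in $P_FX$, which lifts to $X$. ■

The proof of the next lemma follows the iteration of Milman and Pisier [MP87].

**Lemma 4.3** *For every $k\ge1$, there is a subspace $F$ with $\dim F\le2k$ and*

$$w(P_{F^\perp}X)\le C\sum_{k/2<j\le n}s_jL(j).$$

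**Proof**
Let $E$ be a subspace of $\operatorname{span}(X-X)$ of dimension $q>2k$. Put $j:=\lceil q/2\rceil$ and $Y:=P_E(X-X)$. Let $A$ be the positive definite operator on $E$ given by (F2). Let $E'$ be spanned by eigenvectors of its $j$ smallest eigenvalues, and let $t$ be the largest of these eigenvalues.

By Jensen's inequality, $\mathbb E\|P_{E'}G\|_{AY}\le1$. So $P_{E'}G\in2AY$ with probability at least $1/2$. Its density on $E'$ is below $1/2$, hence $\operatorname{vol}_j(2AY\cap E')\ge1$. As $A$ commutes with $P_{E'}$, (F3) and Lemma 4.2 yield

$$1\le2t\operatorname{vol}_j(P_{E'}Y)^{1/j}\le8\cdot67\,t\,s_j.$$

Let $E''$ be the orthogonal complement of $E'$ in $E$. The operator $P_{E''}A^{-1}$ has norm at most $1/t$, and linear contractions do not increase the Gaussian width. Therefore

$$w(P_{E''}X)\le w(P_{E''}Y)\le\frac{w(AY)}t\le Cjs_jL(j).$$

Start from $E=\operatorname{span}(X-X)$, and replace $E$ by $E'$ until the dimension is at most $2k$. Let $F$ be the last subspace. Then $w(P_{F^\perp}X)$ is at most the sum of the above bounds. Each of them is at most a constant times $\sum_{j/2<i\le j}s_iL(i)$. The successive values of $j$ exceed $k$ and decrease by a factor of at least $3/2$, so each index $i$ occurs at most twice. ■

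**Proposition 4.4** *For every $k\ge1$ and $\delta>0$,*

$$T(\delta)\le1+5k\ln\Big(1+\frac{4R}\delta\Big)+\frac C\delta\sum_{k/2<j\le n}s_jL(j).$$

**Proof**
Take $F$ from Lemma 4.3, put $\tau:=\delta/4$, and consider the log-concave function

$$\rho(x):=(2\pi\tau^2)^{-n/2}\exp\big(-\operatorname{dist}(x,X)^2/(2\tau^2)\big).$$

The set $X$ lies in the product of $P_{F^\perp}X$ and of a cube of side $2R$ in $F$. Integrating separately over the two factors and using (F4), we get

$$\ln\int\rho\le2k\ln(1+R/\tau)+w(P_{F^\perp}X)/\tau.\tag{5}$$

Our rule maintains a polyhedron $\Pi$, initially $\mathbb R^n$. Let $b$ be the barycenter of $\rho$ on $\Pi$, and let $z$ be its projection on $X$. If $\|b-z\|\le\delta/2$, the rule proposes $z$ and receives a cut with some normal $u$. Otherwise it proposes nothing and sets $u:=(b-z)/\|b-z\|$. In both cases, every point $x\in X$ that has survived the cuts satisfies $\langle u,x-b\rangle\le-\delta/2$. The rule then replaces $\Pi$ by $\Pi\cap\{\langle u,\cdot-b\rangle\le0\}$. By (F1), this multiplies $\int_\Pi\rho$ by at most $1-1/e$.

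Suppose that some $x\in X$ survives after $t$ updates, with normals $u_1,\dots,u_t$. Then $\Pi$ contains every $x+\xi$ with $|\langle u_i,\xi\rangle|\le2\tau$ for all $i$. Moreover, $\rho$ dominates the density of $x+\tau G$. By (F5),

$$0.95^t\le\int_\Pi\rho\le(1-1/e)^t\int\rho.$$

As $0.95/(1-1/e)>e^{2/5}$, we get $t\le\frac52\ln\int\rho$. The number of cuts is at most the number of updates, so (5) concludes the proof. ■

## 5 A lower bound for every convex set

The walk used in Proposition 2.1 does not define an objective function, because a later cut may contradict the values returned at earlier points. We avoid this by making each cut orthogonal to all the points queried so far. This requires fixing a few coordinates of the minimizer at every round, and we count the leaves that remain available. A similar count bounds the value of membership queries in on-line learning [MT92].

**Lemma 5.1** *Let $A\subseteq\{\pm1\}^d$ with $|A|\ge2$. Some node has at least $|A|/(2d)$ elements of $A$ below each of its two children.*

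**Proof**
Walk down from the root, always choosing a child with the larger number of elements of $A$. The $d$ discarded children hold $|A|-1\ge|A|/2$ elements in total. Take the parent of the one that holds the most. ■

**Lemma 5.2** *Suppose that $X$ contains a $\delta$-tree of depth $d$, and that*

$$2^d\ge\big(32\,dNR^2/\delta^2\big)^N.\tag{6}$$

*Then any adaptively chosen points $z_1,\dots,z_N\in\mathbb R^n$ can be answered, one at a time, by pairwise orthogonal vectors $v_1,\dots,v_N$ of norm at most $1$ such that:*

1. *$v_t$ is orthogonal to $z_1,\dots,z_t$;*
2. *some $x^\circ\in X$ satisfies $\langle v_t,x^\circ\rangle\ge\delta/2$ for all $t$.*

**Proof**
We maintain a set $A$ of leaves, initially all of them. In round $t$, let $Z$ be the span of $z_1,\dots,z_t,v_1,\dots,v_{t-1}$. Extend the orthonormal basis of the previous round to a basis of $Z$. This adds at most two vectors.

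For each new basis vector $e$, cover the range of $\langle e,\cdot\rangle$ on $X$ by intervals of length $\delta/\sqrt{2N}$. Since $\delta\le R$, at most $4R\sqrt N/\delta$ intervals are needed. Keep in $A$ only the leaves whose points fall in a most populated interval. As $\dim Z\le2N$, the midpoints of the intervals selected so far define a point $q\in Z$ with

$$\|P_Zx_\varepsilon-q\|\le\delta/2\quad\text{for all }\varepsilon\in A.$$

Next, take a node given by Lemma 5.1, and write its function as $\langle u,\cdot\rangle+b$. Choose a sign $\theta$ with $\theta(\langle u,q\rangle+b)\le0$. Keep only the leaves below the child $\theta$, and set $v_t:=\theta P_{Z^\perp}u$. For every remaining leaf,

$$\langle v_t,x_\varepsilon\rangle=\theta(\langle u,x_\varepsilon\rangle+b)-\theta(\langle u,q\rangle+b)-\theta\langle u,P_Zx_\varepsilon-q\rangle\ge\delta/2.$$

One round divides $|A|$ by at most $\kappa:=2d(4R\sqrt N/\delta)^2$. When Lemma 5.1 is invoked in round $t\le N$, we have $|A|\ge2d\cdot2^d\kappa^{-t}\ge2$ by (6). So the construction can be completed, and any final leaf provides $x^\circ$. ■

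We now smooth a maximum of shifted linear forms, as in [GN15, AH18]. Product kernels are used for the same purpose in [LGD+26].

**Theorem 5.1** *Under the assumptions of Lemma 5.2,*

$$E_m(N)\ge\frac{M\delta^{m+1}}{4(16\pi mN)^m}.$$

**Proof**
Let $z_1,\dots,z_{N-1}$ be the queries of a method, and let $z_N$ be its output. We generate the vectors $v_t$ by Lemma 5.2. They are nonzero by its second property. Put $\eta:=\delta/(16N)$ and

$$\varphi_t(x):=\max\Big\{0,\ \max_{i\le t}\big(\delta/2-4i\eta-\langle v_i,x\rangle\big)\Big\}.$$

Let $\xi_1,\dots,\xi_N\in[-\eta,\eta]$ be the random variables of Lemma 8.1. Set $\xi:=\sum_i\xi_iv_i/\|v_i\|$ and

$$f_t(x):=M\Big(\frac\eta{\pi m}\Big)^m\,\mathbb E\,\varphi_t(x+\xi).$$

By orthogonality, $\langle v_i,\xi\rangle=\|v_i\|\xi_i$, so $f_t$ depends only on $v_1,\dots,v_t$. We answer the query $z_t$ according to $f_t$. By Lemma 8.1, $f_N$ is convex and has an $M$-Lipschitz continuous $m$-th differential.

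If $\|x-z_t\|\le\eta$, then $|\langle v_i,x+\xi\rangle|\le2\eta$ for every $i\ge t$. At $x+\xi$, the piece of index $t$ therefore dominates all later pieces. Hence $f_N=f_t$ near $z_t$, and all our answers agree with $f_N$.

Finally, $\varphi_N\ge0$ and $\varphi_N(x^\circ+\xi)=0$, so $x^\circ\in X$ minimizes $f_N$ with value $0$. Since $\mathbb E\xi=0$ and $\langle v_N,z_N\rangle=0$, we have $\mathbb E\varphi_N(z_N+\xi)\ge\delta/2-4N\eta=\delta/4$. This gives the stated error. ■

## 6 The optimal rate

### 6.1 The main theorem

**Theorem 6.1** *Let $m\ge1$, $a>0$, and $b\ge0$. There is a constant $C$, depending only on $m$, $a$, and $b$, such that the following holds in every dimension, for all sets $X\subseteq Q$ as in Section 2, all $M>0$, and all $S\ge R$.*

1. *If $s_k\le Sk^{-a}L(k)^b$ for all $k\ge1$, then*
$$E_m(N)\le C\,\frac{MS^{m+1}L(N)^{(m+1)(a+b+1)}}{N^{m+(m+1)a}}\quad\text{for all }N\ge2.$$
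2. *Conversely, if*
$$E_m(N)\le\frac{MS^{m+1}L(N)^{(m+1)b}}{N^{m+(m+1)a}}\quad\text{for all }N\ge2,$$
*then $s_k\le CSk^{-a}L(k)^{a+b}$ for all $k\ge1$.*

**Proof**
By Theorem 3.1, the first statement follows once we know that $c_k\le CSk^{-a}L(k)^{a+b+1}$. For $a\le1$, this is a direct consequence of Proposition 4.1.

Let $a>1$. Apply Proposition 4.4 with an integer $j$ in place of $k$ and with $\delta:=Sj^{-a}L(j)^b$. Then $R/\delta\le j^a$, and the sum is $\mathcal O(Sj^{1-a}L(j)^{b+1})$. Hence $T(\delta)\le C_1jL(j)$ for a constant $C_1\ge1$. Given $k$, take $j:=\lfloor k/(C_1L(k))\rfloor$. If $j\ge1$, we get $c_k\le\delta\le CSk^{-a}L(k)^{a+b}$. If $j=0$, the same bound follows from $c_k\le2S$.

For the second statement, we may assume that $s_k>Sk^{-a}$. Take any $\delta$ with $Sk^{-a}\le\delta<s_k$. Put $\lambda:=\log_2(32k^{2a+2})$ and $N:=\lfloor k/\lambda\rfloor$. Since $R/\delta\le k^a$ and $N\le k$, condition (6) holds with $d=k$. If $N\ge2$, Theorem 5.1 and the hypothesis give

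$$\delta\le CSN^{-a}L(N)^b\le CS(2\lambda/k)^aL(k)^b.$$

If $N\le1$, then $k<2\lambda$, and the same bound follows from $\delta\le S$. As $\lambda=\mathcal O(L(k))$, it remains to let $\delta$ tend to $s_k$. ■

In particular, the optimal exponent at one order $m$ determines the optimal exponent at all other orders.

### 6.2 Examples

Covering estimates give convenient bounds on shattering numbers.

**Lemma 6.1** *If $X$ is covered by at most $2^{k/2}$ balls of radius $\rho$, then $s_k\le\rho\sqrt{8L(k)/k}$.*

**Proof**
Given a $\delta$-tree of depth $k$, one ball contains the points of at least $2^{k/2}$ leaves. Applying Lemma 5.1 recursively to these leaves produces a $\delta$-tree of depth $j:=\lceil k/(2L(k))\rceil$ in that ball. Proposition 2.1 gives $\delta\le2\rho/\sqrt j$. ■

*Monotone sequences.* Let $X=\{x:0\le x_1\le\dots\le x_n\le n^{-1/2}\}$, which has diameter $1$. By [vdVW96, Theorem 2.7.5], it is covered by $\exp(\mathcal O(1/\rho))$ balls of radius $\rho$, uniformly in $n$. Thus $s_k=\mathcal O(k^{-3/2}L(k)^{1/2})$.

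Conversely, for $k\le n$, split the coordinates into $k$ consecutive blocks of size at least $n/(2k)$. On block $i$, allow the two constant values $(i-1)/(k\sqrt n)$ and $i/(k\sqrt n)$. This shows that $s_k\ge(2k)^{-3/2}$.

By Theorems 6.1 and 5.1, $E_m(N)$ equals $MN^{-(5m+3)/2}$ up to powers of $\log N$, as soon as $n\ge CNL(N)$. For $m=1$ and $m=2$, the exponents are $4$ and $13/2$, against $2$ and $7/2$ on a Euclidean ball.

*Ellipsoids.* Let $X=\{x:\sum_ii^{2p}x_i^2\le1\}$ with $p>0$. It is covered by $2^{k/2}$ balls of radius $\mathcal O(k^{-p})$ [CS90, Section 1.3], and it contains the cube $[-k^{-p-1/2},k^{-p-1/2}]^k$ for $k\le n$. In the same sense as above, the optimal rate is $N^{-(3m+1)/2-p(m+1)}$.

### 6.3 Ordinary shattering does not suffice

Call a tree *oblivious* if $g_\sigma$ depends only on the length of $\sigma$. The ordinary fat-shattering dimension is the largest depth of an oblivious tree.

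**Proposition 6.2** *For every $d\ge1$, there is a polytope $X$ with $R\le\sqrt d$ that contains a $1$-tree of depth $d$, and in which every oblivious $\delta$-tree of depth $k$ satisfies $k\delta\le C\sqrt d\,L(kd)^{3/2}$. The constant $C$ is absolute.*

**Proof**
Take orthonormal vectors $e_\sigma$ indexed by the sign sequences of length less than $d$. Let $X$ be the convex hull of the points $x_\varepsilon:=\sum_{t=1}^d\varepsilon_te_{\varepsilon_1\dots\varepsilon_{t-1}}$. The functions $\langle e_\sigma,\cdot\rangle$ form a $1$-tree.

Consider an oblivious $\delta$-tree with functions $g_1,\dots,g_k$. The image of $X$ under $(g_1,\dots,g_k)$ has a support function at least $\delta\|\cdot\|_1$, so it contains $[-\delta,\delta]^k$. Let $P$ be the projection on the span of the $k$ gradients. Hadamard's inequality gives $\operatorname{vol}_k(PX)\ge(2\delta)^k$, and (F6) then gives $k\delta\le Cw(PX)$.

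Let $\mu(\sigma)$ be the sum of $\|Pe_{\sigma'}\|^2$ over $\sigma$ and its descendants $\sigma'$. At the root, $\mu=k$. Say that $\sigma$ has class $j$ if $2^{-j-1}k<\mu(\sigma)\le2^{-j}k$. There are at most $d2^{j+1}$ nodes of class $j$. The part of $x_\varepsilon$ supported on them is either zero or determined by its deepest node and the sign at that node. It thus takes at most $1+d2^{j+2}$ values, each of norm at most $\sqrt d$. Its contribution to $w(PX)$ is at most $\sqrt{2d\ln(1+d2^{j+2})}$.

Sum these bounds over $j<\lceil\log_2(k^2d^2)\rceil$. Every other node has $\|Pe_\sigma\|\le1/(d\sqrt k)$, so the other nodes together contribute at most $\mathbb E\|PG\|/\sqrt k\le1$. ■

For these sets, oblivious trees would predict every exponent $a<1$, with $S$ of order $\sqrt d$ up to logarithms. Since $s_d\ge1$, Theorem 6.1 rules out every $a>1/2$ for such an $S$.

The unsmoothed function $\varphi_N$ from the proof of Theorem 5.1 also shows that minimizing $1$-Lipschitz convex functions on $X$ with an error below $1/4$ requires $\Omega(d/\log d)$ calls. At any fixed margin, the ordinary fat-shattering dimension is only $\mathcal O(\sqrt d\log^{3/2}d)$. So this dimension does not determine the complexity of convex minimization, a possibility raised by Sridharan (see the discussion in [BGMM26]).

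## 7 Conclusions and outlook

For Euclidean smoothness of any order, the optimal convergence exponent depends on the set only through the decay of its shattering numbers. It is attained by regularized Taylor steps whose centers are chosen by a cutting rule.

Several questions remain. Theorem 6.1 compares bounds that hold for all $N$. If the sequence $(s_k)$ is very irregular, our estimates need not meet at a given $N$, and we do not know whether $c_k$ and $s_k$ are always comparable up to logarithmic changes of index and size. We have not tried to optimize the logarithms, and our lower bound does not cover randomized methods. Finally, Proposition 4.1 proves that a good rule exists without providing an efficient one.

## 8 Appendix: useful technical results

We use the following published facts.

- **(F1)** Under a log-concave probability density, every half-space containing the barycenter has mass at least $1/e$. One-dimensional marginals are log-concave, and such a marginal with standard deviation $\sigma$ has a density at most $1/\sigma$ [LV07, Section 5].
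- **(F2)** For every origin-symmetric convex body $Y\subset\mathbb R^q$, there is an invertible operator $A$ with $\mathbb E\|G\|_{AY}=1$ and $w(AY)\le CqL(q)$, where $\|\cdot\|_{AY}$ is the norm with unit ball $AY$ and $C$ is absolute [Pis89, Chapters 2 and 3]. By polar decomposition and rotation invariance, $A$ can be taken symmetric and positive definite.
- **(F3)** For a convex body $K\subset\mathbb R^j$, we have $\operatorname{vol}(K-K)\le4^j\operatorname{vol}(K)$ [RS57].
- **(F4)** For a compact convex set $K\subset\mathbb R^q$ and $\tau>0$, we have $(2\pi\tau^2)^{-q/2}\int e^{-\operatorname{dist}(x,K)^2/(2\tau^2)}dx\le e^{w(K)/\tau}$. This is McMullen's bound on the Wills functional [McM91], written in integral form.
- **(F5)** For unit vectors $u_1,\dots,u_t$, the probability that $|\langle u_i,G\rangle|\le2$ for all $i$ is at least the product of the individual probabilities, hence at least $0.95^t$ [Šid67].
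- **(F6)** For a convex body $K\subset\mathbb R^k$, we have $k\operatorname{vol}(K)^{1/k}\le Cw(K)$ with $C$ absolute. This is a form of Urysohn's inequality [Pis89, Chapter 1].

**Lemma 8.1** *Let $\eta>0$. There are independent centered random variables $\xi_1,\dots,\xi_N\in[-\eta,\eta]$ such that, for every convex $1$-Lipschitz function $\varphi$ on $\mathbb R^N$, the function $x\mapsto\mathbb E\varphi(x+\xi)$ is convex and has a $(\pi m/\eta)^m$-Lipschitz continuous $m$-th differential.*

**Proof**
Let $\theta:=\eta/m$, and let $p(t):=\theta^{-1}\cos^2(\pi t/(2\theta))$ on $[-\theta,\theta]$, extended by zero. This is a continuously differentiable density with $\int p'=0$ and $\int(p')^2/p=\pi^2/\theta^2$. For $\psi(x):=\prod_ip(x_i)$, the Cauchy–Schwarz inequality and independence give

$$\int|\partial_h\psi|\le\left(\int\Big(\sum_ih_i\frac{p'(x_i)}{p(x_i)}\Big)^2\psi(x)\,dx\right)^{1/2}=\frac\pi\theta\|h\|.$$

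Let $\xi$ be the sum of $m$ independent vectors with density $\psi$. The smoothed function is $\varphi*\psi*\dots*\psi$, which is convex. Its $m$-th differential along unit vectors $h^1,\dots,h^m$ equals $\varphi*\partial_{h^1}\psi*\dots*\partial_{h^m}\psi$. This function is $(\pi/\theta)^m$-Lipschitz continuous. ■
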